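# The Exact Regret of Bandit Learning in Matching Markets, Attained with Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-sided matching market, players who learn their preferences from noisy rewards also obstruct each other's learning. For general markets, the cost of reaching the player-optimal stable matching has been bounded only in terms of a worst-case preference gap. We determine this cost exactly, for arbitrary preferences on both sides and Bernoulli rewards. Among policies that learn this matching on every instance, the attainable coefficients of $\log T$ in the players' regrets form a polyhedron, described by a linear program of polynomial size. The lower bound holds even for a central planner. A decentralized algorithm that combines Thompson sampling (TS) with planned exploration attains it, without knowing the horizon or the gaps. Optimal exploration pools evidence across players, which can save a factor equal to the number of players. We also determine the exact cost of reaching an arbitrary stable matching.

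## 1 Introduction

Stable matchings describe the outcomes of labor markets and school admissions from which no two participants wish to deviate together [Gale and Shapley, 1962]. One of them is best for all players on the proposing side. The Gale–Shapley algorithm finds it when preferences are known. On many platforms, however, a player discovers the value of a partner only by being matched with that partner.

For a single player this is the multi-armed bandit problem, whose asymptotic theory is complete. Lai and Robbins [1985] identified the smallest possible coefficient of $\log T$ in the regret, and TS attains it [Kaufmann et al., 2012].

Liu et al. [2020] began the regret analysis of matching markets, and Kong, Yin and Li [2022] brought TS to them. The latter bound is of order $\log^2 T$, is exponential in the number of players, and uses the player-pessimal stable matching as its benchmark. That paper also shows that feeding posterior samples to Gale–Shapley can give linear regret. It asks how to reach the player-optimal matching, and how TS should use communication. Later work obtained polynomial player-optimal bounds, but no counterpart of the Lai–Robbins theorem for general markets.

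The obstacle is that player-optimality is a joint property. A stable matching can be suboptimal because of a long cycle of exchanges that no single player can carry out or rule out. Moreover, each experiment displaces other players.

We make three contributions.

- We characterize all attainable regret vectors (Theorem 1). The constraints on exploration are a quota for each potential blocking pair and a shortest-cycle condition in a graph on the arms.
- We give a decentralized TS-type algorithm that attains the characterization in the model of Kong, Yin and Li (Theorem 2). For a chosen objective, such as the largest regret among players, one algorithm is asymptotically optimal on all instances at once.
- We find the optimal number of unstable rounds when any stable matching is acceptable (Theorem 3).

**Related Work.** Das and Kamenica [2005] introduced bandit learning in matching markets, and Liu et al. [2021] proposed the decentralized model used here. Consider $N$ players, $K$ arms and a minimum gap $\Delta$. Zhang et al. [2022] and Kong and Li [2023] obtain player-optimal regret $O(K\log T/\Delta^2)$. Kong, Wang and Li [2024] obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$.

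More is known when all arms share one ranking. There the worst-case order is $N\log T/\Delta^2+K\log T/\Delta$ [Sankararaman et al., 2021; Wang and Li, 2025]. The closest work to ours is Xu et al. [2026], who study exact regret frontiers for that case with a central planner.

Basu [2025] gives an instance-dependent lower bound on unstable rounds under two-sided uncertainty. Pagare et al. [2025] obtain exact constants for pure exploration when the stable matching is unique.

We borrow several ideas. Solving an estimated allocation program is standard in structured bandits [Graves and Lai, 1997; Combes et al., 2017; Lattimore and Szepesvári, 2017]. Cuvelier et al. [2021] solve such programs efficiently for combinatorial semi-bandits. Lemma 1 is the classical characterization by rotations, or stable improvement cycles [Irving and Leather, 1986; Erdil and Ergin, 2008].

## 2 Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. Each arm $a_j$ has a strict, publicly known ranking $\succ_j$ of the players. An *instance* is an unknown matrix $\mu\in(0,1)^{N\times K}$ with distinct entries in each row. Player $p_i$ prefers arms with larger $\mu_{ij}$.

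In each round every player proposes to one arm, and each arm accepts its favorite proposer. If $a_j$ accepts $p_i$, then $p_i$ privately receives an independent reward in $[0,1]$ with mean $\mu_{ij}$. Rejected players receive $0$. The resulting matching is public.

A matching is *full* if it matches every player. It is *stable* if no player and arm prefer each other to their current situation, where being unmatched is worst. Stable matchings are full. Let $m^\mu$ be the player-optimal stable matching. For the true instance we abbreviate it to $m$, and $m_i$ is the index of $p_i$'s arm. The stable regret of $p_i$ is

$$R_i(T)=T\mu_{i,m_i}-\mathbb E\Big[\sum_{t=1}^T X_i(t)\Big],$$

where $X_i(t)$ is its reward in round $t$. Let $U(T)$ be the expected number of unstable rounds. Let $D(T)\ge U(T)$ be the expected number of rounds whose matching differs from $m$. We study the vector

$$V(T)=\big(R_1(T),\dots,R_N(T),D(T)\big).$$

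A policy is *uniformly good* if, on every Bernoulli instance and for every $\alpha>0$, both $U(T)$ and all $R_i(T)$ are at most $O(T^\alpha)$. Regret alone would not express the goal of the market, because an unstable matching can be weakly better than $m$ for every player.

**Motivating example.** Suppose each of $N$ employers holds its best worker, and the next employer's worker is almost as good. Each worker prefers its current employer. If every employer had misjudged these two workers, all would gain by passing the workers around the ring. To exclude this, the market needs strong evidence that *some* employer is right. It does not need strong evidence about any particular employer.

## 3 Algorithm

We first identify what must be learned. Fix a full matching $m'$ and strict preferences for the players. A pair $(i,j)$ with $j\ne m'_i$ is

- *envious* if $p_i$ prefers $a_j$ to its arm in $m'$;
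- *open* if $a_j$ is unmatched in $m'$ or prefers $p_i$ to its partner.

The *exchange graph* has the matched arms as vertices. Each pair $(i,j)$ with $j\neq m'_i$ that is not open gives an arc $j\to m'_i$. The arc is *active* if $p_i$ is the favorite of $a_j$ among the players who envy $a_j$. Open pairs and arcs do not depend on the players' preferences.

**Lemma 1.** *A full matching is the player-optimal stable matching if and only if no open pair is envious and the active arcs contain no directed cycle. In particular, this depends only on the set of envious pairs.*

Now take $m'=m^\mu$. To activate the arc of $(i,j)$, one must reverse the envy status of the pairs in

$$Z_{ij}=\{(i',j)\text{ envious}:\ i'\succ_j i\}\ \cup\ \{(i,j)\text{, if it is not envious}\}.$$

The *critical sets* of $\mu$ are

- the singletons consisting of an open pair, and
- the unions of the sets $Z_{ij}$ along the simple directed cycles of the exchange graph.

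They are nonempty by Lemma 1. Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and put $d_{ij}=\mathrm{kl}(\mu_{ij},\mu_{i,m_i})$.

**Definition 1 (Plans).** A *plan* $(x,\tau)$ is a nonnegative $N\times K$ matrix $x$ with row sums $\tau$ and column sums at most $\tau$. It is *feasible for $\mu$* if

$$\sum_{e\in Z}x_e d_e\ge1\qquad\text{for every critical set }Z. \tag{1}$$

Its *cost* is $v^\mu(x,\tau)=(r_1,\dots,r_N,\tau)$, where $r_i=\sum_j x_{ij}(\mu_{i,m_i}-\mu_{ij})$.

By Birkhoff's theorem, $x$ is a nonnegative combination of at most $K^2$ full matchings, with total weight $\tau$. A large constant matrix is always feasible.

Although (1) may list exponentially many sets, it has a linear formulation of polynomial size. Give the arc of $(i,j)$ the length $\sum_{e\in Z_{ij}}x_ed_e$. The sets along a simple cycle are disjoint, so the cycle constraints say that every cycle has length at least $1$. Introduce variables $h_{s,j}$ for matched arms $s,j$, with $h_{s,s}=0$. For every $s$ and every arc $j\to j'$ of length $\ell$, require

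$$h_{s,j'}\le h_{s,j}+\ell\ \ \text{ if }j'\ne s,\qquad 1\le h_{s,j}+\ell\ \ \text{ if }j'=s.$$

Summing around a cycle shows that these $O(N^3)$ constraints imply the cycle constraints. For the converse, take $h_{s,j}=\min\{1,\mathrm{dist}(s,j)\}$.

The algorithm takes an *objective* $f:\mathbb R^{N+1}\to\mathbb R$. This is a maximum of finitely many affine functions, each with nonnegative slopes summing to at most $1$. Examples are the largest regret, the average regret, and the last coordinate. Set

$$s_k=\lceil 10NKk^2\log(Kk)\rceil,\qquad L_k=1^2+2^2+\dots+k^2 .$$

Each reward $X$ is converted to a $\mathrm{Bernoulli}(X)$ observation, as in Agrawal and Goyal [2012]. *Pilot* observations are used for planning. Separate *main* observations define the posterior.

> **Algorithm 1: Planned Thompson Sampling (P-TS).** For stages $k=1,2,\dots$:
>
> 1. Play round-robin until each pair has received $s_k$ pilot and $s_k$ main observations in this step, counted over all stages so far.
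> 2. Publish the pilot means $\nu$ and compute $\hat m=m^\nu$, breaking ties by index. Check that $0<\nu_{ij}<1$ for all pairs and that $|\nu_{ij}-\nu_{i,\hat m_i}|>2/k$ for all $j\ne\hat m_i$. Then find $(x_k,\tau_k)$ minimizing $f(v^\nu(x,\tau))$ among plans feasible for $\nu$ with $\tau\le k^{1/4}$. If the check fails or no such plan exists, end the stage.
> 3. Decompose $x_k$ into matchings, and play each matching of weight $z$ for $\lceil k^2z\rceil$ rounds. These are the *planned rounds*. Then play $\hat m$ for $k^5$ rounds. All these rounds give main observations.
> 4. Publish the number $S_e$ of successes among the $C_e$ main observations collected so far for each pair $e$.
> 5. While the round number is at most $e^{L_k}$, each $p_i$ draws its own matrix $\theta$ with independent entries $\theta_e\sim\mathrm{Beta}(S_e+1,C_e-S_e+1)$ and proposes to arm $m^\theta_i$. End the stage after the first round whose matching differs from $\hat m$.

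Publishing needs no extra channel. To send one bit from $p_i$, every other player $p_{i'}$ proposes to $a_{i'}$. Player $p_i$ proposes to $a_i$ for a zero and to another arm for a one. Everyone then sees whether $a_i$ was matched. All players use the same deterministic routines in steps 2 and 3, so they compute the same schedule. Observations from steps 2, 4 and 5 are discarded.

## 4 Theoretical Results

**Definition 2 (Gaps and regret region).** Let

$$\Delta=\min_{i,\ j\ne m_i}|\mu_{ij}-\mu_{i,m_i}|,\qquad \gamma=\min\{\Delta,\ \min_e\mu_e,\ \min_e(1-\mu_e)\}.$$

The *regret region* is the polyhedron

$$\mathcal C(\mu)=\{v^\mu(x,\tau):(x,\tau)\text{ is feasible for }\mu\}+\mathbb R_{\ge0}^{N+1}.$$

Only the gaps to a player's own stable arm enter $\Delta$.

**Theorem 1.** *Consider any uniformly good policy, even one that observes all rewards and controls all players. On every Bernoulli instance $\mu$,*

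$$\mathrm{dist}\big(V(T)/\log T,\ \mathcal C(\mu)\big)\to0 .$$

**Theorem 2.** *For every objective $f$, P-TS is uniformly good. There is a universal polynomial $P$ such that, for every instance $\mu$, every feasible plan $(x,\tau)$ and every $T\ge3$,*

$$f\Big(\frac{V(T)}{\log T}\Big)\le f\big(v^\mu(x,\tau)\big)+\frac{P(K,1/\gamma,\tau)}{(\log T)^{1/4}} .$$

**Corollary 1.** *Let rewards be Bernoulli.*

*(a) On every instance, P-TS satisfies $f(V(T)/\log T)\to\inf_{\mathcal C(\mu)}f$. No uniformly good policy has a smaller limit inferior.*

*(b) Given $\mu$ and $c\in\mathbb R^{N+1}$, some uniformly good policy satisfies $\limsup V(T)/\log T\le c$ coordinatewise if and only if $c\in\mathcal C(\mu)$. In that case a decentralized policy does.*

*Proof.* Part (a) follows from the two theorems because $f$ is nondecreasing and Lipschitz. In (b), necessity holds because $\mathcal C(\mu)$ is closed and upward closed. For sufficiency, run P-TS with $f(v)=\max_q(v_q-c_q)$. ∎

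Suppose now that any stable matching is acceptable. Let $\mathcal S$ be the set of pairs that occur in some stable matching. For a stable matching $m'$, form the *quota matrix*. Its entry is $1/\mathrm{kl}(\mu_{ij},\mu_{i,m'_i})$ at each pair $(i,j)\notin\mathcal S$ that is open for $m'$, and $0$ elsewhere. Let $u^\mu(m')$ be its largest row or column sum, and let $u^*=\min_{m'\text{ stable}}u^\mu(m')$.

**Theorem 3.** *Let rewards be Bernoulli. Every policy with $U(T)=O(T^\alpha)$ on all instances, for all $\alpha>0$, satisfies $\liminf U(T)/\log T\ge u^*$. A decentralized variant of P-TS satisfies $U(T)/\log T\to u^*$ on every instance.*

The proofs are in Appendices A–C.

### 4.1 Discussions

**Hardness.** A posterior sample may cast doubt on a pair that Gale–Shapley never matches. Sampling then detects the uncertainty but never removes it. In P-TS, the samples decide whether to keep the candidate matching, and the linear program decides what to explore.

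A second difficulty is that leaving a wrong candidate may require many sampled entries to be right at once. This can take exponentially long. We choose the candidate from independent pilot data, which makes wrong candidates rare enough to cancel this cost (Lemma 4).

**Regret bound.** An explicit feasible plan relates Theorem 2 to earlier bounds. For each $(i,j)$ with $j\ne m_i$, give weight $1/d_{ij}$ to the following modification of $m$: player $p_i$ takes $a_j$, and the displaced player, if any, takes $a_{m_i}$.

Pinsker's inequality gives $d_{ij}\ge2(\mu_{ij}-\mu_{i,m_i})^2$. So each player pays at most $K/(2\Delta)$ for its own experiments and at most $N/(2\Delta^2)$ for being displaced. With the largest regret as its objective, P-TS therefore satisfies

$$\max_iR_i(T)\le\Big(\frac N{2\Delta^2}+\frac K{2\Delta}\Big)\log T+\mathrm{poly}(K,1/\gamma)(\log T)^{3/4}.$$

The optimal plan can be much cheaper than this one.

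**Player-pessimal stable regret.** This regret is at most $U(T)$. The policy of Theorem 3 thus has player-pessimal regret at most $(u^*+o(1))\log T$. We do not claim that it runs in polynomial time.

## 5 Examples

### 5.1 Global Preferences of Arms

If all arms share one ranking, each arc leads from the arm of one player to the arm of a lower-ranked player. The exchange graph is acyclic, so (1) reduces to the quotas $x_e\ge1/d_e$ on open pairs. The cycle constraints are what general markets add.

### 5.2 The Ring

Let $K=N\ge3$, with indices modulo $N$, and let $a_i$ rank $p_i$ first. Set $\mu_{ii}=1/2$ and $\mu_{i,i+1}=1/2-\delta$, where $0<\delta<1/8$. Choose the other entries distinct in $[1/8,1/4]$. Write $d=\mathrm{kl}(1/2-\delta,1/2)\sim2\delta^2$.

The matching $m$ is the identity, and no pair is open or envious. The pairs $(i,i+1)$ form one cycle of length $N$. Every other cycle contains a pair with $d_e\ge1/8$. Hence it is feasible to give weight $1/(Nd)$ to the shift by one and weight $8$ to every other nonzero shift. This plan has

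$$\max_i r_i\le\frac{\delta}{Nd}+4N,\qquad \tau\le\frac1{Nd}+8N .$$

Compare a plan that certifies pairs separately, meaning that each critical set contains a pair with $x_ed_e\ge1$. This is the type of certificate given by separate confidence intervals at level $1/T$. Such a plan has $x_{i,i+1}\ge1/d$ for some $i$, so $\max_ir_i\ge\delta/d$ and $\tau\ge1/d$. As $\delta\to0$, pooling evidence saves a factor of $N$ in both quantities.

## 6 Conclusion

We have determined the asymptotic cost of learning in every one-to-one market with known arm rankings and Bernoulli rewards, for both the player-optimal and the any-stable objective. When matchings are public, decentralization does not change the leading constant.

The analysis assumes that players follow the protocol. The lower-order term is polynomial but has not been optimized, and we report no experiments. We do not characterize policies that keep regret small while remaining unstable, or markets in which a player sees only its own acceptance.

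## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The first condition is stability, so assume that $m'$ is stable.

Suppose the active arcs contain a cycle. For each pair $(i,j)$ on it, move $p_i$ to $a_j$. This gives a full matching in which the moved players are strictly better off. Any pair blocking it was already envious for $m'$. If its arm is off the cycle, the pair also blocks $m'$. If its arm is on the cycle, the arm prefers that envious player to its new partner, so the arc was not active. Both cases are impossible. The new matching is therefore stable, and $m'$ is not player-optimal.

Conversely, suppose the player-optimal matching $m''$ differs from $m'$. Let $W$ be the set of players whose arms differ. For $i\in W$, the pair $(i,m''_i)$ is envious and hence not open. Its arm is thus matched in $m'$, necessarily to a player in $W$. So $W$ holds the same set $B$ of arms in both matchings.

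Take $j\in B$, and let $p_{i'}$ be the favorite of $a_j$ among the players who envy it. If $i'\notin W$, then $(i',j)$ blocks $m''$. Hence $i'\in W$, and the active arc out of $j$ ends in $B$. Following these arcs produces a cycle. ∎

**Lemma 2.** *Let $\lambda$ have distinct entries in each row. Let $Y$ be the set of pairs whose envy status relative to $m$ differs between $\mu$ and $\lambda$. If $m^\lambda\ne m$, then $Y$ contains a critical set. If $Y$ is a critical set, then $m^\lambda\ne m$.*

*Proof.* If $m^\lambda\neq m$, then Lemma 1 gives, under $\lambda$, an envious open pair or a cycle of active arcs. In the first case the pair lies in $Y$. In the second, $Z_{ij}\subseteq Y$ for every arc of the cycle.

Conversely, reversing an open pair makes $m$ unstable. Reversing exactly the sets $Z_{ij}$ along a simple cycle activates all its arcs. ∎

**Proof of Theorem 1.** In a stable matching other than $m$, no player gains relative to $m$ and some player loses at least $\Delta$. Therefore

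$$\sum_iR_i(T)\ge\Delta\big(D(T)-U(T)\big)-N\,U(T).$$

So a uniformly good policy has $D(T)\le T^{o(1)}$ on every Bernoulli instance.

Fix a critical set $Z$ and $\eta>0$. Obtain an instance $\lambda$ from $\mu$ by moving each entry $(i,j)\in Z$ just past $\mu_{i,m_i}$, so that $\mathrm{kl}(\mu_e,\lambda_e)\le(1+\eta)d_e$ for $e\in Z$. By Lemma 2, $m^\lambda\ne m$.

Let $\phi$ be the fraction of the first $T$ rounds whose matching is $m$. Then $\mathbb E_\mu\phi\to1$ and $\mathbb E_\lambda\phi\le T^{-1+o(1)}$. Let $n_e(T)$ count the rounds in which $e$ is matched. Lemma 8 gives

$$(1+\eta)\sum_{e\in Z}\mathbb E_\mu[n_e(T)]\,d_e\ge(1-o(1))\log T .$$

There are finitely many critical sets and $\eta$ is arbitrary. Hence, for some nonnegative $\epsilon_T\to0$,

$$\sum_{e\in Z}\mathbb E_\mu[n_e(T)]\,d_e\ge(1-\epsilon_T)\log T\qquad\text{for all critical }Z. \tag{2}$$

Extend each realized matching other than $m$ to a full matching. Let $x^T$ be the expected sum of their incidence matrices divided by $\log T$, and let $\tau^T=D(T)/\log T$. This is a plan. Since means are positive, $v^\mu(x^T,\tau^T)\le V(T)/\log T$ coordinatewise.

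Also $x^T_e\ge\mathbb E_\mu[n_e(T)]/\log T$ for $e\notin m$. By (2), adding $\epsilon_T$ times a fixed feasible plan makes $(x^T,\tau^T)$ feasible. This changes its cost by $o(1)$. ∎

## B Proof of Theorem 2

We run the algorithm forever. Each pair has two independent sequences of observations, one pilot and one main. The pilot sequences determine all candidates, all plans and all counts $C_e$. Conditional on the pilot sequences, the main observations of any stage are therefore independent samples of fixed sizes.

We have $s_k\le11K^3k^3$, and step 3 of stage $k$ takes at most $3K^2k^5$ rounds. So the total number of main observations by stage $k$ satisfies

$$\sum_eC_e\le 14K^5k^6\le(Kk)^{12}/6 . \tag{3}$$

Publishing thus takes $O(K^2\log(Kk))$ rounds per stage. Steps 1–4 of stage $k$ take $O(K^4k^5)$ rounds in all.

Call stage $k$ *accurate* if $\|\nu-\mu\|_\infty\le1/k$. By Hoeffding's inequality,

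$$\mathbb P(\text{stage }k\text{ is inaccurate})\le2NKe^{-2s_k/k^2}\le(Kk)^{-19NK}. \tag{4}$$

Fix a feasible plan $(x,\tau)$ and write $v=v^\mu(x,\tau)$, so $\|v\|_\infty\le\tau$. Let $\kappa\ge0$ be the largest integer with $L_\kappa\le\log T-1$. Put

$$A=8/\gamma^3,\qquad k_0=\lceil2A+(2\tau)^4\rceil,\qquad \bar k=\kappa+k_0^2+\lceil9A\rceil+6NK+5 .$$

Call stage $k$ *regular* if it is accurate and $k\ge k_0$. Below, $P$ denotes a polynomial in $K,1/\gamma,\tau$ that may change from line to line. We derive the theorem from Lemmas 3–5, which are proved afterwards.

Stage $\kappa$ ends by round $T/e+O(K^4\kappa^6)$. If this exceeds $T$, then $T$ is at most polynomial in $K$, because $\kappa=O((\log T)^{1/3})$. The bound of the theorem then follows from $\|V(T)\|_\infty\le T$. So assume that the first $\kappa$ stages end by round $T$.

Let $v_k=v^\mu(x_k,\tau_k)$ if stage $k$ is regular, and $v_k=v$ otherwise. We claim that

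$$\Big\|V(T)-\sum_{k\le\kappa}k^2\,\mathbb E v_k\Big\|_\infty\le P\cdot(\kappa+1)^{9/4}. \tag{5}$$

A round with matching $m$ contributes nothing to $V(T)$. Any other round contributes at most $1$ in each coordinate, in absolute value. The planned rounds of a regular stage $k\le\kappa$ contribute $k^2v_k$, up to a rounding error of at most $K^2$.

In an accurate stage that passes the check, $\hat m=m$ by Lemma 3. The $k^5$ rounds of step 3 are then free, and so is every round of step 5 except possibly the last. The remaining terms are as follows.

1. Inaccurate stages contribute $O(1)$ in expectation, by Lemma 4.
2. Stages after $\bar k$, when accurate, contribute at most $\sum_{k\ge\bar k}O(K^4k^5)\,O(k^{-49})\le P$, by Lemma 5.
3. In stages up to $\bar k$, steps 1, 2 and 4, the rounding errors and the last rounds of step 5 contribute at most
$$2Ks_{\bar k}+O\big(\bar kK^2\log(K\bar k)\big)\le P\cdot(\kappa+1)^{9/4}.$$
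4. At most $P$ stages have $k<k_0$ or $\kappa<k\le\bar k$. Each has at most $\bar k^{9/4}+K^2$ planned rounds.
5. By (4), irregular stages contribute at most $\tau(k_0^3+O(1))$ to the sum in (5).

This proves (5).

Since $0\le\log T-L_\kappa\le(\kappa+1)^2+1$, the vector $V(T)/\log T$ lies within $P\cdot(\kappa+1)^{9/4}/\log T$ of the convex combination

$$\frac1{\log T}\Big(\sum_{k\le\kappa}k^2\,\mathbb Ev_k+(\log T-L_\kappa)\,v\Big).$$

The function $f$ is convex and $1$-Lipschitz in the maximum norm. Lemma 3 gives $f(v_k)\le f(v)+Pk^{-3/4}$. Therefore

$$f\Big(\frac{V(T)}{\log T}\Big)\le f(v)+\frac{P\cdot(\kappa+1)^{9/4}}{\log T}\le f(v)+\frac{P}{(\log T)^{1/4}} .$$

Finally, $\|v_k\|_\infty\le\tau+k^{1/4}$, so (5) gives $D(T)=O(\log^2T)$ on every instance. Since $U(T)$ and all $R_i(T)$ are at most $D(T)$, P-TS is uniformly good. ∎

**Lemma 3.** *If an accurate stage passes the check, then $\hat m=m$. A regular stage $k$ passes the check and finds a plan. This plan satisfies $f(v_k)\le f(v)+Pk^{-3/4}$, and*

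$$\sum_{e\in Z}(x_k)_e\,d_e\ge1-A/k\qquad\text{for every critical set }Z\text{ of }\mu .$$

*Proof.* If the check passes in an accurate stage, then $\nu$ and $\mu$ have the same envious pairs relative to $\hat m$. Lemma 1 gives $\hat m=m$.

In a regular stage $k>4/\gamma$, so $\nu$ and $\mu$ have the same envious pairs relative to $m$. Hence $\hat m=m$, the check passes, and the two matrices have the same critical sets.

By Lemma 6, each estimated divergence lies between $(1-A/k)d_e$ and $(1+A/k)d_e$. This gives the displayed inequality for every plan feasible for $\nu$. Since $A/k\le1/2$, it also shows that $(1+2A/k)(x,\tau)$ is feasible for $\nu$. The row sums of this plan are at most $2\tau\le k^{1/4}$, so it is admissible in step 2.

For every admissible plan, $v^\nu$ and $v^\mu$ differ by at most $2k^{-3/4}$ in each coordinate. The optimality of $(x_k,\tau_k)$ now gives

$$f(v_k)\le f(v)+2A\tau/k+4k^{-3/4}.\qquad∎$$

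**Lemma 4.** *The expected total number of rounds that lie in inaccurate stages and have a matching other than $m$ is $O(1)$.*

*Proof.* Fix stage $k$ and condition on the pilot sequences. Let $m'$ be a full matching that is fixed under this conditioning. Let $q$ be the posterior probability that $\theta$ and $\mu$ have the same envious pairs relative to $m'$. We first show that

$$\mathbb E[1/q\mid\text{pilot sequences}]\le2(Kk)^{12NK}. \tag{6}$$

Put $h=(Kk)^{-12}$. Let $b_e=2$ for pairs that are envious under $\mu$, $b_e=1$ for pairs of $m'$, and $b_e=0$ otherwise. Consider the box

$$B=\{\theta:\ \theta_e-(1-3h)\mu_e\in[b_eh,\ (b_e+1)h]\text{ for all }e\}\subseteq[0,1]^{N\times K}.$$

It has volume $h^{NK}$, and all its points have the same envious pairs as $\mu$.

On $B$ we have $\theta_e\ge(1-3h)\mu_e$ and $1-\theta_e\ge(1-3h)(1-\mu_e)$. Let $\Lambda(\theta)$ be the likelihood of the main observations. By (3),

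$$\Lambda(\theta)\ge(1-3h)^{\sum_eC_e}\Lambda(\mu)\ge\Lambda(\mu)/2\qquad\text{on }B .$$

The Beta distributions in step 5 form the posterior for the uniform prior. Hence

$$\frac1q\le2h^{-NK}\int_{[0,1]^{N\times K}}\frac{\Lambda(\theta)}{\Lambda(\mu)}\,d\theta .$$

Each likelihood ratio has conditional expectation $1$, which proves (6).

Now take $m'=m$. If $\hat m=m$, then step 5 has at most one round with another matching. Otherwise choose $i$ with $\hat m_i\ne m_i$. By Lemma 1, in each round of step 5 player $p_i$ proposes to $m_i$ with probability at least $q$, and this ends the stage. Given the observations, step 5 therefore has expected length at most $1/q$.

Accuracy depends only on the pilot sequences. By (4) and (6), the expected total is at most

$$\sum_k(Kk)^{-19NK}\big(O(K^4k^5)+2(Kk)^{12NK}\big)=O(1).\qquad∎$$

**Lemma 5.** *For $k\ge\bar k$, stage $k+1$ starts by round $T$ with probability $O(k^{-49})$.*

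*Proof.* Let $G$ be the event that every stage $l\in[k^{2/3},k]$ is accurate and that, in stage $k$, $|S_e/C_e-\mu_e|\le1/k$ for all $e$. Since $C_e\ge s_k$, the bound (4) applies to the main means as well. As $NK\ge4$, we get $\mathbb P(G^c)\le(k+1)k^{-50}$.

Assume $G$. All these stages are regular, since $k^{2/3}\ge k_0$. By Lemma 3, every critical set $Z$ satisfies

$$\sum_{e\in Z}C_ed_e\ge\sum_{k^{2/3}\le l\le k}l^2(1-A/l)\ge L_k-(A+1)k^2 . \tag{7}$$

Consider one posterior sample $\theta$. Each pair of $m$ has at least $k^5$ main observations. By Lemma 7 and Pinsker's inequality, with probability at least $1-2Ne^{-2k^3}$ we have

$$|\theta_{i,m_i}-\mu_{i,m_i}|\le2/k\qquad\text{for all }i.$$

Suppose this holds and $m^\theta\ne m$. By Lemma 2, there is a critical set $Z$ such that every $(i,j)\in Z$ satisfies

- $\theta_{ij}\ge\mu_{i,m_i}-2/k$, if $(i,j)$ is not envious under $\mu$;
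- $\theta_{ij}\le\mu_{i,m_i}+2/k$, if $(i,j)$ is envious under $\mu$.

Given the observations, these events are independent across pairs. By Lemmas 6 and 7, the event for $e$ has probability at most $\exp(-(1-A/k)C_ed_e)$. There are at most $2^{NK}$ critical sets. Using (7) and $L_k\le k^3$, we obtain

$$\mathbb P(m^\theta\ne m\mid\text{observations})\le2^{NK+1}\exp(3Ak^2-L_k).$$

We have $L_{\kappa+2}\ge\log T$ and $L_k-L_{\kappa+2}\ge(k-\kappa-2)k^2/3$. The choice of $\bar k$ therefore gives

$$L_k-3Ak^2\ge\log T+(2NK+1)k^2 .$$

In particular $e^{L_k}\ge T$. So stage $k+1$ can start by round $T$ only if one of at most $NT$ samples has $m^\theta\ne m$. On $G$, this has probability at most $N2^{NK+1}e^{-(2NK+1)k^2}\le e^{-k^2}$. ∎

## C Proof of Theorem 3

**Lower bound.** For a stable matching $m'$, let $E_{m'}$ be the event that $m'$ occurs in at least $T/(2K^N)$ rounds. There are at most $K^N$ stable matchings and $U(T)=o(T)$. Hence some $E_{m'}$ occurs with probability tending to $1$.

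Fix $m'$, a pair $e=(i,j)$ that is open for $m'$, and $\eta\in(0,1/2)$. Write $d=\mathrm{kl}(\mu_e,\mu_{i,m'_i})$. Obtain an instance $\lambda$ by raising $\mu_e$ just above $\mu_{i,m'_i}$, so that $\mathrm{kl}(\mu_e,\lambda_e)\le(1+\eta)d$. Then $m'$ is unstable under $\lambda$, and Markov's inequality gives $\mathbb P_\lambda(E_{m'})\le T^{-1+o(1)}$.

Let $n=(1-2\eta)\log T/d$. Consider the log-likelihood ratio of $\mu$ to $\lambda$. By the strong law of large numbers, with probability tending to $1$ it stays below $(1-\eta/2)\log T$ throughout the first $n$ observations of $e$. Changing measure gives

$$\mathbb P_\mu\big(E_{m'},\ n_e(T)\le n\big)\le T^{1-\eta/2}\,\mathbb P_\lambda(E_{m'})+o(1)\to0 .$$

So with probability tending to $1$, the counts $n_e(T)$ dominate $(1-2\eta)\log T$ times the quota matrix of some stable $m'$.

Every round that matches a pair outside $\mathcal S$ is unstable. It also matches at most one pair in each row and each column. Hence $\liminf U(T)/\log T\ge(1-2\eta)u^*$. Now let $\eta\to0$.

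**Upper bound.** Modify Algorithm 1 as follows.

- In step 2, check that the entries of $\nu$ lie in $(0,1)$ and that entries in the same row differ by more than $2/k$. Let $\hat m$ be the first $\nu$-stable matching, in a fixed order, with $u^\nu(\hat m)\le\min u^\nu+k^{-1/2}$. Using a fixed order to stabilize the choice follows Degenne and Koolen [2019].
- Let $\tau_k=u^\nu(\hat m)$, and end the stage if $\tau_k>k^{1/4}$. Otherwise increase the quota matrix of $\hat m$ to a plan $(x_k,\tau_k)$. This is possible because $N\le K$: while some row sum is below $\tau_k$, so is some column sum.
- In step 3, for each pair that occurs in a $\nu$-stable matching, also play one such matching for $k^5$ rounds. This raises the constant $14$ in (3) to at most $15$, and the final bound in (3) still holds.
- In step 5, $p_i$ proposes to the arm with the largest $\theta_{ij}$ among $\hat m_i$ and the arms $j$ for which $(i,j)$ is open. This is the plausible-set rule of Liu et al. [2021], as used with TS by Kong, Yin and Li [2022].

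Constants below may depend on the whole instance. In an accurate stage that passes the check, $\nu$ and $\mu$ give the same rankings. Thus $\hat m$ and all matchings played in blocks of $k^5$ rounds are stable.

In accurate stages with large $k$, the check passes and $u^\nu=u^\mu+O(1/k)$ on all stable matchings. So $\hat m$ is the first minimizer $m^\circ$ of $u^\mu$, and $\tau_k=u^*+O(1/k)$.

Next consider an inaccurate stage. If $\hat m$ is stable, then step 5 has at most one unstable round. If it is unstable, apply (6) with $m'=\hat m$. A player in a blocking pair then deviates with probability at least $q$ in each round. As in Lemma 4, inaccurate stages contain $O(1)$ unstable rounds in expectation.

Finally, when $\hat m=m^\circ$, a player deviates only if an open pair is envious under its sample. Take the open singletons of $m^\circ$ as the critical sets, and measure $d_e$ and $\gamma$ relative to $m^\circ$. For large $k$, inequality (7) holds on $G$: the planned rounds ensure it for pairs outside $\mathcal S$, and $C_e\ge k^5$ ensures it for pairs in $\mathcal S$. The rest of the proof of Lemma 5 then applies, with $\bar k=\kappa+O(1)$.

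Counting rounds as in the proof of (5) gives

$$U(T)\le\sum_{k\le\kappa}k^2\big(u^*+O(1/k)\big)+O\big((\kappa+1)^{9/4}\big)\le u^*\log T+O\big((\log T)^{3/4}\big).$$

This holds on every instance, so the lower bound applies and the limit is $u^*$. ∎

## D Technical Lemmas

**Lemma 6.** *Let $a,b\in[\gamma,1-\gamma]$ with $|a-b|\ge\gamma$. Let $A=8/\gamma^3$ and $k\ge2A$. If $|a'-a|\le2/k$ and $|b'-b|\le2/k$, then*

$$|\mathrm{kl}(a',b')-\mathrm{kl}(a,b)|\le(A/k)\,\mathrm{kl}(a,b).$$

*Proof.* On $[\gamma/2,1-\gamma/2]^2$, both partial derivatives of $\mathrm{kl}$ have absolute value at most $4/\gamma$. The change is thus at most $16/(k\gamma)$. Pinsker's inequality gives $\mathrm{kl}(a,b)\ge2\gamma^2$. ∎

**Lemma 7.** *Let $\theta\sim\mathrm{Beta}(s+1,n-s+1)$. If $b\ge s/n$, then $\mathbb P(\theta\ge b)\le e^{-n\,\mathrm{kl}(s/n,\,b)}$. If $b\le s/n$, the same bound holds for $\mathbb P(\theta\le b)$.*

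*Proof.* The variable $\theta$ has the law of the $(s+1)$-st smallest of $n+1$ independent uniform variables. Hence

$$\mathbb P(\theta\ge b)=\mathbb P(\mathrm{Bin}(n+1,b)\le s)\le\mathbb P(\mathrm{Bin}(n,b)\le s).$$

Apply the Chernoff bound. The other tail follows by symmetry. ∎

**Lemma 8** (change of measure; see Garivier et al. [2019]). *For Bernoulli instances $\mu,\lambda$, any policy, and any $[0,1]$-valued function $\phi$ of the first $T$ rounds,*

$$\sum_e\mathbb E_\mu[n_e(T)]\,\mathrm{kl}(\mu_e,\lambda_e)\ \ge\ \mathrm{kl}(\mathbb E_\mu\phi,\mathbb E_\lambda\phi)\ \ge\ \mathbb E_\mu\phi\cdot\log\frac1{\mathbb E_\lambda\phi}-\log2 .$$

*Proof.* By the chain rule, the left side is the relative entropy between the two laws of the history. The first inequality is data processing. The second holds because binary entropy is at most $\log2$. ∎
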